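# Near-Optimal Algorithms for Online Convex Optimization against Convex Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In their work on constrained online convex optimization (COCO), Sinha and Vaze call an adversary *convex* if the learner can never beat its own average action. They use this notion to keep the regret non-negative. We ask how large such an adversary can make the regret. In general the answer is $\Theta(\sqrt T)$, already in dimension three. The answer changes if the defining inequality holds on every subset of rounds. This is the case for all memoryless convex adversaries, including best-responding adversaries with arbitrary tie-breaking. The minimax regret in dimension $d$ is then $\tilde\Theta(\min\{\sqrt T,\sqrt d\})$, without smoothness or strong convexity. When arbitrary adversarial constraints are added, we obtain $\tilde O(d)$ regret and $\tilde O(\sqrt d)$ cumulative constraint violation, both polylogarithmic in $T$. We also prove that the step from $\sqrt d$ to $d$ is unavoidable. Our policy makes the adversary approximately repeat its earlier replies, on a schedule that cancels the regret accumulated so far.

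## 1 Introduction

In online convex optimization (OCO), a policy picks $x_t$ from a convex set $\mathcal X\subseteq\mathbb R^d$ on each round $t\le T$. An adversary sees $x_t$ and replies with a convex cost $f_t$. In constrained OCO (COCO), it also reveals a convex constraint $g_t(x)\le0$. Performance is measured by

$$\mathrm{Regret}_t=\sup_{x^\star\in\mathcal X^\star}\sum_{s\le t}\big(f_s(x_s)-f_s(x^\star)\big),\qquad \mathrm{CCV}_T=\sum_{t\le T}(g_t(x_t))^+ .$$

Here $\mathcal X^\star$ is the set of actions satisfying all the constraints, and $\mathcal X^\star=\mathcal X$ in OCO.

Sinha and Vaze [1] obtained $O(\sqrt T)$ regret with $\tilde O(\sqrt T)$ CCV. For strongly convex costs, they showed that the CCV is logarithmic whenever the regret is non-negative. This led them to single out the adversaries that satisfy

$$\sum_{s\in A}f_s(x_s)\ \ge\ \sum_{s\in A}f_s(\bar x_A),\qquad \bar x_A=\frac1{|A|}\sum_{s\in A}x_s,\tag{1}$$

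for every action sequence and every prefix $A=\{1,\dots,t\}$. They call these adversaries **convex**. Their main example is the **minimax adversary**, which holds a family $\mathcal F$ of convex functions and replies with some $f_t\in\arg\max_{f\in\mathcal F}f(x_t)$.

Inequality (1) bounds the regret from below. It also limits the adversary's freedom, and a policy might exploit this. We therefore ask: *what regret and CCV are achievable against a convex adversary?*

The answer depends on the sets $A$ for which (1) holds. We call an adversary **hereditarily convex** if (1) holds for every non-empty set of rounds. All the examples in [1] have this property.

Finding a good action is not enough against these adversaries. For $\mathcal F=\{x,-x\}$ on $[-1,1]$, the regret is $\sum_t|x_t|$ plus the imbalance between the two replies. The policy must also balance the replies, and in general it knows neither $\mathcal F$ nor how ties are broken.

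### 1.1 Related Work

**Unconstrained OCO.** Against an arbitrary adversary the minimax regret is $\Theta(\sqrt T)$ [2, 3]. If the gradients come from a Lipschitz operator evaluated at $x_t$, optimistic methods have bounded regret [4]. Best responses are discontinuous, so those results do not apply here.

For non-smooth monotone problems, cutting-plane methods produce accuracy certificates [5]. A certificate weights the queries after the fact, whereas regret weights all rounds equally. If the reply is a single-valued function of the action, repeating the queries in the certificate's proportions gives $\mathrm{poly}(d)\log T$ regret. That argument fails when a repeated action may receive a different reply.

**Low-regret cutting planes.** In online inverse linear optimization, one comparator is at least as good as the learner on every round. The regret against that comparator is $O(d\log T)$ [6], and the optimal $O(\sqrt d)$ was obtained recently [7, 8]. Robust versions degrade with the total amount by which the comparator is beaten [9, 10]. In the example above, that amount is linear in $T$ for the comparators $\pm1$ under any no-regret policy, so these bounds remain of order $\sqrt T$. Our Lemma 1 is an inequality of the same type, with extra logarithms, for all intervals and with a known offset.

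**Constrained OCO.** For general convex costs, Sinha and Vaze [11] trade regret against CCV. Balasundaram, Mahendran and Vaze [12] reduce the CCV below $\sqrt T$ in the plane. Sarkar and Chakrabartty [13], building on work of Sarkar and Sinha, obtain logarithmic regret and CCV for strongly convex costs. They also treat a fixed, known cost that is strongly convex or sharp. We know of no earlier analysis of the regret achievable against convex adversaries.

| Reference | Costs | Constraints | Regret | CCV |
|---|---|---|---|---|
| [2, 3] | arbitrary | none | $\Theta(\sqrt T)$ | – |
| [1] | arbitrary | arbitrary | $O(\sqrt T)$ | $O(\sqrt T\log T)$ |
| [11] | arbitrary | arbitrary | $\tilde O(\sqrt{dT}+T^b)$ | $\tilde O(dT^{1-b})$ |
| [13] | strongly convex | arbitrary | $\mathrm{poly}(d)\log T$ | $\mathrm{poly}(d)\log T$ |
| **Theorem 2** | convex adversary | none | $\Omega(\sqrt T)$ | – |
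| **Theorem 1** | hereditarily convex adversary | none | $O(\sqrt d\log^3T)$ | – |
| **Theorem 3** | hereditarily convex adversary | arbitrary | $O(d\log^{7/2}T)$ | $O(\sqrt d\log^{3/2}T)$ |

*Table 1. Here $b\in[0,1]$ is a parameter. Throughout, tildes hide powers of $\log(dT)$.*

### 1.2 Our Contributions

1. We give a deterministic policy with $\tilde O(\sqrt d)$ regret against every hereditarily convex adversary. It observes one subgradient per round (Theorem 1).
2. We show that this is optimal up to logarithms when $T\ge d$, and that convexity on prefixes alone does not help (Theorem 2).
3. With arbitrary constraints, we obtain $\tilde O(d)$ regret and $\tilde O(\sqrt d)$ CCV. Neither strong convexity nor a condition on the sign of the regret is needed (Theorem 3).
4. We prove that $\mathrm{Regret}_T+\mathrm{CCV}_T=\Omega(\min\{\sqrt T,d/\log d\})$ even when the costs come from a minimax adversary (Theorem 4). Thus the $\sqrt T$ regime lasts about $d$ rounds without constraints and about $d^2$ rounds with them.

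## 2 OCO against a Convex Adversary

### 2.1 Assumptions

**Assumption 1 (Convexity and Lipschitzness).** The set $\mathcal X$ is compact and convex, with Euclidean diameter at most $D$. All costs and constraints are convex and $G$-Lipschitz. After playing $x_t$, the policy observes some $\nabla_t\in\partial f_t(x_t)$ with $\|\nabla_t\|\le G$.

**Assumption 2 (Hereditary convexity).** The costs satisfy (1) for every non-empty $A\subseteq\{1,\dots,T\}$.

**Remarks.** Call an adversary *memoryless* if it may reply with any element of a set $\mathcal A(x_t)$ that depends only on the current action. Every subsequence of a possible transcript is then a possible transcript. Hence a memoryless adversary that is convex, whichever replies it selects, is hereditarily convex. The selection itself may depend on the whole history.

Minimax adversaries are of this kind. As in [1], average $f_s(x_s)\ge f_t(x_s)$ over $t\in A$, sum over $s\in A$, and apply Jensen's inequality. Linear costs generated by a set-valued monotone operator are another example, because

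$$\sum_{s\in A}\langle\nabla_s,x_s-\bar x_A\rangle=\frac1{2|A|}\sum_{s,t\in A}\langle\nabla_s-\nabla_t,x_s-x_t\rangle .$$

Our upper bounds use Assumption 2 only for pairs. For $A=\{s,t\}$, it combines with the subgradient inequality to give

$$\langle\nabla_s-\nabla_t,\;x_s-x_t\rangle\ge0.\tag{2}$$

### 2.2 Online Policy for OCO

The policy has three parts. A midpoint step forces the new reply to be as favorable, at one chosen point, as a prescribed combination of old replies. An exponential-weights rule chooses that point, so that on every interval a slight reweighting of the replies nearly matches the prescribed combinations. Finally, a dyadic schedule uses later rounds to carry out these reweightings.

We assume that $T\ge2$ is known. The policy computes means of log-concave measures and solves convex programs. We treat these operations as exact and make no claim about running time.

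### 2.3 Design and Analysis of the Algorithm

**Pre-processing.** Rescale so that $G=D=1$, and pass to the affine hull so that $\mathcal X$ has non-empty interior. Set

$$L=\lceil\log_2T\rceil,\qquad \kappa=\frac1{8L},\qquad \beta=2dL,\qquad \eta=\frac{\kappa\sqrt\beta}{64},\qquad \alpha=\frac\kappa4 .$$

Fix $x_0\in\mathcal X$. Let $\pi$ be the probability measure on $\mathcal X$ with density proportional to $e^{-\beta\|u-x_0\|^2/2}$. For $u\in\mathcal X$, the set $\mathcal X_u=u+(\mathcal X-u)/T\subseteq\mathcal X$ lies within distance $1/T$ of $u$, and

$$\pi(\mathcal X_u)\ge e^{-\beta/2}T^{-d}\ge e^{-\beta}.\tag{3}$$

#### 2.3.1 Defining the Surrogate Functions

Define the affine functions

$$r_t(u)=\langle\nabla_t,x_t-u\rangle,\qquad R_t=\sum_{s\le t}r_s .$$

Then $|r_t|\le1$ on $\mathcal X$, and $\mathrm{Regret}_t\le\max_{\mathcal X}R_t$.

At the start of round $t$, the policy fixes a point $u_t\in\mathcal X$ and a *request*

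$$b_t=\sum_{s<t}p_{t,s}r_s,\qquad p_{t,s}\ge0,\qquad \sum_{s<t}p_{t,s}\le\frac12.\tag{4}$$

Let $s<t$ minimize $r_s(u_t)$. If $t=1$ or $r_s(u_t)\ge0$, the policy plays $x_t=u_t$. Otherwise it plays $x_t=(u_t+x_s)/2$, and (2) gives

$$r_t(u_t)=\langle\nabla_t,x_s-x_t\rangle\le\langle\nabla_s,x_s-x_t\rangle=\tfrac12r_s(u_t).$$

In either case,

$$r_t(u_t)\le b_t(u_t).\tag{5}$$

This inequality holds at only one point. To extend it to all points in an aggregate sense, we use the concave, $2$-Lipschitz surrogates

$$\psi_t=r_t-\kappa|r_t|-b_t .$$

> **Algorithm 1: Online Policy for OCO**
>
> For $t=1,\dots,T$:
> 1. Form the request $b_t$ by (8) below.
> 2. For each $1\le a\le t$, let $W_a$ be the total mass of the measure $\exp\big(\eta\sum_{s=a}^{t-1}\psi_s-\eta b_t\big)\,d\pi$. Let $\mu_a$ be its normalization and $m_a$ the mean of $\mu_a$.
> 3. Set $u_t=\sum_aq_am_a$, where $q_a\propto W_a^{\alpha/\eta}$ and $\sum_aq_a=1$.
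> 4. Play $x_t$ by the midpoint rule above, and observe $\nabla_t$.
> 5. Compute the multipliers of Section 2.3.3 for every dyadic block ending at $t$.

#### 2.3.2 An Inequality for Every Interval

Steps 2 and 3 combine known ideas: continuous exponential weights on a surrogate [14], and one learner for each starting time [15].

**Lemma 1.** *For any requests satisfying (4), every interval $I\subseteq[1,T]$ and every $u\in\mathcal X$,*

$$\sum_{s\in I}\psi_s(u)\le\sigma:=2+\frac{64\sqrt\beta+4L}{\kappa}.$$

*Proof.* Put $Z_{a,t}=\int\exp(\eta\sum_{s=a}^t\psi_s)\,d\pi$, so that $Z_{t,t-1}=1$. We use the potential $\Psi_t=\sum_{a\le t}Z_{a,t}^{\alpha/\eta}$, with $\Psi_0=0$. Fix $t$ and write $W=\sum_{a\le t}W_a^{\alpha/\eta}$.

Jensen's inequality gives $Z_{a,t-1}=W_a\,\mathbb E_{\mu_a}e^{\eta b_t}\ge W_ae^{\eta b_t(m_a)}$. Applying it again with the weights $q_a$ yields

$$\Psi_{t-1}+1\ge We^{\alpha b_t(u_t)}.\tag{6}$$

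Let $\varsigma$ be the standard deviation of $r_t$ under $\mu_a$. By Lemma 2 in Appendix A.1, $\eta\varsigma\le\kappa/64$ and $\mathbb E_{\mu_a}|r_t|\ge\frac12|r_t(m_a)|+\varsigma/8$. The map $y\mapsto\eta(y-\kappa|y|)$ is $\frac98\eta$-Lipschitz, so part (iii) of that lemma gives

$$\ln\frac{Z_{a,t}}{W_a}\le\eta\Big(r_t(m_a)-\frac\kappa2|r_t(m_a)|\Big)-\frac{\eta\kappa\varsigma}8+8\eta^2\varsigma^2\le\eta\Big(r_t(m_a)-\frac\kappa2|r_t(m_a)|\Big).$$

For $|y|\le1$, the number $z=\alpha(y-\kappa|y|/2)$ satisfies $z^2\le2\alpha^2|y|=\alpha\kappa|y|/2$. Hence $e^z\le1+z+z^2\le1+\alpha y$, and

$$\Psi_t\le W\sum_aq_a\big(1+\alpha r_t(m_a)\big)\le We^{\alpha r_t(u_t)}.$$

Together with (5) and (6), this gives $\Psi_t\le\Psi_{t-1}+1$. Therefore $\Psi_t\le T$ and $\ln Z_{a,t}\le\eta L/\alpha$.

On the other hand, restricting the integral to $\mathcal X_u$ and using (3) gives $\ln Z_{a,t}\ge\eta\big(\sum_{s=a}^t\psi_s(u)-2\big)-\beta$. Comparing the two bounds proves the lemma. ∎

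#### 2.3.3 Scheduling the Requests

For $0\le j\le L$, split $\{1,\dots,2^L\}$ into consecutive *blocks* of length $2^j$, said to have level $j$. When a block $I$ of level $j\ge1$ ends, choose multipliers $\theta_{j,s}\in[-\kappa,\kappa]$, $s\in I$, to minimize the maximum over $\mathcal X$ of

$$C_I=\sum_{s\in I}\big((1+\theta_{j,s})r_s-b_s\big).$$

This expression is affine in $\theta$ and in $u$ separately. By the minimax theorem, the optimal value is $\max_{\mathcal X}\sum_{s\in I}\psi_s$. Lemma 1 therefore gives

$$C_I\le\sigma\quad\text{on }\mathcal X.\tag{7}$$

At level zero we set $\theta_{0,s}=0$. Then (7) still holds, since $r_s-b_s\le3/2$.

Let $J_j(t)$ be the level-$j$ block just before the one containing $t$. It is empty if there is no such block. The request is

$$b_t=\sum_{j=1}^L2^{-j}\sum_{s\in J_j(t)}\big(2\kappa+\theta_{j,s}-\theta_{j-1,s}\big)\,r_s.\tag{8}$$

It involves only completed blocks. Each bracket lies in $[0,4\kappa]$, so the coefficients are non-negative and sum to at most $4\kappa L=1/2$. Thus (4) holds.

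In effect, each block gradually replaces the multipliers of its two halves with its own. A reply cannot be requested a negative number of times, which is why the constant $2\kappa$ is added.

#### 2.3.4 The Regret Decomposition Identity

Fix $t\le T$. For a block $I$ of level at least one, let

$$\varphi_I=\min\{1,(t-\max I)^+/|I|\}$$

be the elapsed fraction of the $|I|$ rounds following it. For a singleton, let $\varphi_{\{s\}}=\mathbf 1\{s\le t\}$. Write $\varphi_{j,s}$ for the value on the level-$j$ block containing $s$, and note that $\varphi_{L,s}=0$. Multipliers of unfinished blocks will appear only with coefficient zero. Summing (8) gives

$$\sum_{\tau\le t}b_\tau=\sum_{s\le t}\sum_{j=1}^L\varphi_{j,s}\big(2\kappa+\theta_{j,s}-\theta_{j-1,s}\big)r_s.\tag{9}$$

For a block $I$ of level below $L$ with parent $I^+$, put $c_I=\varphi_I-\varphi_{I^+}$. A parent is longer and ends no earlier, so $c_I\in[0,1]$. For $s\le t$, telescoping and summation by parts give

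$$\sum_{I\ni s}c_I=1,\qquad \sum_{j=0}^{L-1}(\varphi_{j,s}-\varphi_{j+1,s})\,\theta_{j,s}=\sum_{j=1}^L\varphi_{j,s}(\theta_{j,s}-\theta_{j-1,s}).$$

Now expand $\sum_Ic_IC_I$ and substitute (9). All the multipliers cancel, leaving

$$R_t=\sum_Ic_IC_I+2\kappa\sum_{j=1}^L\sum_{s\le t}\varphi_{j,s}\,r_s.\tag{10}$$

**Bounding the Regret.** If $c_I>0$, then $\max I\le t$ and $\varphi_{I^+}<1$. The latter implies $t<\max I+3|I|$. At most three blocks per level meet both conditions. By (7), the first sum in (10) is at most $3L\sigma$.

Let $M=\max_{0\le\tau\le T}\max_{\mathcal X}R_\tau$, where $R_0=0$. For each $j$, the sequence $\varphi_{j,s}$ is non-increasing in $s$ and lies in $[0,1]$. Hence $\sum_{s\le t}\varphi_{j,s}r_s$ is a convex combination of $R_0,\dots,R_t$, and is at most $M$.

Taking the maximum in (10) gives $M\le3L\sigma+M/4$, so $M\le4L\sigma$. Undoing the scaling proves our first main result.

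**Theorem 1.** *Let $\rho=4L\sigma=O\big((\sqrt{d\log T}+\log T)\log^2T\big)$. Under Assumptions 1 and 2, Algorithm 1 satisfies, for all $t\le T$,*

$$\mathrm{Regret}_t\le\max_{u\in\mathcal X}\sum_{s\le t}\langle\nabla_s,x_s-u\rangle\le GD\rho=O\big(GD\sqrt d\log^3T\big).$$

**Remarks.** The bound is robust to failures of Assumption 2. For an arbitrary adversary, let $\epsilon_t=\max_{s\le t}\langle\nabla_t-\nabla_s,x_s-x_t\rangle\ge0$. Then (5) holds with an extra $\epsilon_t$, and Lemma 1 holds with $\sigma+\sum_t\epsilon_t$ in place of $\sigma$. The same policy thus has regret at most $GD\rho+4L\sum_t\epsilon_t$.

### 2.4 Lower Bounds

Our lower bounds hold for every action sequence, so they also cover randomized policies. Two of them use an *adaptive minimax adversary*. This adversary builds $\mathcal F$ during play, in such a way that every reply is a best response from the final family. It is hereditarily convex. Against a deterministic policy, its family can be fixed in advance.

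**Theorem 2.** *Let $\mathcal X$ be the unit ball of $\mathbb R^d$, and let $G=2$.*

*(a) For $d=3$, a convex adversary with linear costs forces $\mathrm{Regret}_T\ge\frac12\sqrt{\lfloor T/2\rfloor}$.*

*(b) Let $d\ge2$ and $n=\min\{T,\lfloor d/2\rfloor\}$. An adaptive minimax adversary forces $\mathrm{Regret}_T\ge\sqrt n$. If it may also reveal jointly feasible constraints, it can force $\mathrm{CCV}_T\ge\sqrt n$ as well.*

The proof is in Appendix A.2. Combining Theorems 1 and 2 with online gradient descent, the minimax regret against hereditarily convex adversaries is $\tilde\Theta(GD\min\{\sqrt T,\sqrt d\})$.

## 3 COCO against a Convex Adversary

The costs still satisfy Assumption 2. The constraints may be chosen adaptively, subject only to Assumption 1 and the usual feasibility condition.

**Assumption 3 (Feasibility).** $\mathcal X^\star\ne\emptyset$.

### 3.1 Designing a COCO Policy with a Log-Mass Potential

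Algorithm 1 moves toward old actions, which may since have become infeasible. We therefore confine it to a small ellipsoid around the mean of a log-concave measure $\nu$.

A violation inside this ellipsoid removes a constant fraction of the mass of $\nu$, as in the approximate center-of-gravity method [16]. When the regret function becomes steep, Theorem 1 forces it to be negative at the mean, and this also lowers the mass. A large loss of mass certifies negative regret against every feasible action. As in [1], the trivial lower bound on the regret then limits the total violation.

We keep the scaling and the quantities $\pi,\beta,\rho$ of Section 2. Set

$$\rho_0=\frac{\rho}{2\sqrt\beta},\qquad \lambda_k=\frac{2^{-k}}{3200\rho_0}.$$

> **Algorithm 2: Online Policy for COCO**
>
> Start in stage $k=0$ with $\nu=\pi$. Repeat the following *epoch* until round $T$.
> 1. Let $\mu=\nu/\nu(\mathcal X)$ have mean $m$ and covariance $\Sigma$. Put $\mathcal E=\{m+\Sigma^{1/2}v:\|v\|\le1/4\}$.
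> 2. Run a fresh copy of Algorithm 1 on $\mathcal E$, with horizon $T$. Let $H$ be the running sum of the functions $r_s$ in this epoch. Stop after the first round $t$ on which $g_t(x_t)>1/T$ or $\lambda_k\sqrt{\mathrm{Var}_\mu H}\ge1/200$.
> 3. Update $d\nu\leftarrow e^{\lambda_kH}\,\mathbf 1\{g_t\le1/T\}\,d\nu$.
> 4. If $\ln\nu(\mathcal X)\le-2(\beta+1)$, set $k\leftarrow k+1$ and $\nu\leftarrow\pi$.

### 3.2 Performance Bounds

**Theorem 3.** *Under Assumptions 1–3, Algorithm 2 satisfies*

$$\mathrm{Regret}_t=O\big(GD\,d\log^{7/2}T\big)\quad\forall t\le T,\qquad \mathrm{CCV}_T=O\big(GD\sqrt d\log^{3/2}T\big).$$

*Moreover, $g_t(x_t)>GD/T$ on only $O(d\log^2T)$ rounds.*

By Theorem 2(b), the CCV is optimal up to logarithms for $T\ge d$. The regret is larger than in Theorem 1 by a factor of about $\sqrt d$. The next result shows that this loss is necessary.

**Theorem 4.** *For every $d\ge1000$ and every $T$, there is an adversary satisfying Assumptions 1–3 with $G=2$ and $D=2\sqrt2$, whose costs are those of an adaptive minimax adversary, such that every policy has*

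$$\mathrm{Regret}_T+\mathrm{CCV}_T=\Omega\big(\min\{\sqrt T,\ d/\log d\}\big).$$

The proofs are in Appendices A.3 and A.4. Using the policy of [1] when $T\le d^2$, and Algorithm 2 otherwise, shows that the minimax value of $\mathrm{Regret}_T+\mathrm{CCV}_T$ is $\tilde\Theta(GD\min\{\sqrt T,d\})$.

## 4 Application: Balancing Best Responses

Let $\mathcal K$ be an unknown compact subset of the unit ball, and let $b\in\mathrm{conv}\,\mathcal K$ be a known target. On each round a controller posts weights $x_t$ in the unit ball. An agent then returns any $a_t\in\arg\max_{a\in\mathcal K}\langle a,x_t\rangle$. No reply can be discarded.

**Corollary 1.** *The controller can ensure that $\big\|\sum_{s\le t}(a_s-b)\big\|=O(\sqrt d\log^3T)$ for all $t\le T$.*

*Proof.* The costs $f_t(x)=\langle a_t-b,x\rangle$ come from a minimax adversary, and $f_t(x_t)\ge0$. The regret equals $\sum_{s\le t}f_s(x_s)+\|\sum_{s\le t}(a_s-b)\|$. Apply Theorem 1. ∎

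The standard constant bound for herding deteriorates as $b$ approaches the boundary of $\mathrm{conv}\,\mathcal K$ [17]. Harvey and Samadi [18] obtain a bound of order $\sqrt d$, up to powers of $\log|\mathcal K|$, when $\mathcal K$ is finite and known and its points can be selected directly. Corollary 1 needs none of these conditions.

## 5 Conclusion

Convexity of the adversary on prefixes leaves the minimax regret at $\Theta(\sqrt T)$. Convexity on all subsets makes both the regret and the CCV polylogarithmic in $T$, and we have determined their dependence on the dimension up to logarithms. We do not know whether the logarithms in Theorem 1 can be removed, or whether a policy as cheap as gradient descent can attain these rates.

## A Appendix

### A.1 Preliminaries on Log-Concave Measures

**Lemma 2.** *Let $\mu$ be a probability measure whose density with respect to $\pi$ is log-concave, and let $m$ be its mean. Let $a$ be an affine function with standard deviation $\varsigma$ under $\mu$.*

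*(i) The covariance of $\mu$ is at most $\beta^{-1}I$. In particular, $\varsigma\le\|\nabla a\|/\sqrt\beta$.*

*(ii) $\mathbb E|a|\ge\varsigma/4$.*

*(iii) If $F$ is $\ell$-Lipschitz and $\ell\varsigma\le1/2$, then $\ln\mathbb Ee^{F(a)}\le\mathbb EF(a)+6\ell^2\varsigma^2$.*

*(iv) If $\varsigma>0$, then $\mu\{a\ge a(m)+\varsigma/4\}>1/9$, and $\mu\{a\le a(m)-\tau\varsigma\}\le e^{1-\tau}$ for all real $\tau$.*

*Proof.* Part (i) is the Brascamp–Lieb inequality [19]. For the other parts we may assume $\varsigma>0$. The random variable $a$ is log-concave. By [20, Lemmas 5.4, 5.5 and 5.7], its density is at most $1/\varsigma$, and

$$\mu\{a\ge a(m)\}\ge1/e,\qquad \mu\{|a-a(m)|>\tau\varsigma\}\le e^{1-\tau}.$$

These facts give (iv), since $1/e-1/4>1/9$. The density bound gives $\mathbb E|a|\ge\int_0^{\varsigma/2}(1-2y/\varsigma)\,dy=\varsigma/4$, which is (ii).

For (iii), put $Y=F(a)-F(a(m))$. The tail bound gives $\mathbb E|Y|^i\le e\,i!\,(\ell\varsigma)^i$. Therefore

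$$\mathbb Ee^Y\le1+\mathbb EY+e\sum_{i\ge2}(\ell\varsigma)^i\le\exp\big(\mathbb EY+6\ell^2\varsigma^2\big).\qquad∎$$

### A.2 Proof of Theorem 2

**Part (a).** We adapt the orthogonal adversary of [3]. Write $f_t=\langle a_t,\cdot\rangle$, and let $\bar a_t,\bar x_t$ denote averages over the first $t$ rounds. Put $n=\lceil T/2\rceil$, and set $a_t=0$ for $t\le n$.

For $n<t\le T$, choose a unit vector $w_t\in\mathbb R^3$ orthogonal to both $\bar x_n$ and $x_t-\bar x_{t-1}$. Choose its sign so that $\langle w_t,\bar a_{t-1}\rangle\ge0$. Set $a_t=\bar a_{t-1}+w_t$. After round $T$, take $w_t=0$.

Since $\bar a_t=\bar a_{t-1}+w_t/t$, we have

$$\|\bar a_t\|\le1,\qquad \|a_t\|\le2,\qquad \bar a_T\perp\bar x_n,\qquad \|\bar a_T\|^2\ge\lfloor T/2\rfloor/T^2 .$$

The slack in (1) on a prefix is $S_t=\sum_{s\le t}\langle a_s,x_s\rangle-t\langle\bar a_t,\bar x_t\rangle$. It vanishes for $t\le n$, and afterwards

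$$S_t-S_{t-1}=\tfrac{t-1}t\langle a_t-\bar a_{t-1},\,x_t-\bar x_{t-1}\rangle=0 .$$

So the adversary is convex. Finally,

$$\mathrm{Regret}_T=T\langle\bar a_T,\bar x_T\rangle+T\|\bar a_T\|=\sum_{t>n}\langle\bar a_T,x_t\rangle+T\|\bar a_T\|\ge\frac T2\|\bar a_T\|\ge\frac12\sqrt{\lfloor T/2\rfloor}.$$

**Part (b).** This is the classical resisting oracle [21]. On round $t\le n$, choose a unit vector $\xi_t$ orthogonal to $x_1,\dots,x_t$ and $\xi_1,\dots,\xi_{t-1}$, and add $\langle\xi_t,\cdot\rangle$ to $\mathcal F$. On every round, reply with a maximizer from the current family.

For $t\le n$ we have $f_t(x_t)\ge0$, while functions added later vanish at $x_t$. Thus every reply is a best response from the final family.

At $x^\star=-n^{-1/2}\sum_i\xi_i$, every member of $\mathcal F$ equals $-n^{-1/2}$. Each of the first $n$ rounds therefore adds at least $n^{-1/2}$ to the regret. Later rounds add a non-negative amount, because $\max_i\langle\xi_i,x\rangle\ge\frac1n\sum_i\langle\xi_i,x\rangle\ge-n^{-1/2}$.

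For the CCV, use $g_t(x)=n^{-1/2}+\langle\xi_t,x\rangle$ for $t\le n$, and $g_t=0$ afterwards. This is a variant of [1, Theorem 3]. For $t\le n$ we have $g_t(x^\star)=0$ and $g_t(x_t)=n^{-1/2}$. ∎

### A.3 Proof of Theorem 3

Fix $x^\star\in\mathcal X^\star$. Every constraint is at most $1/T$ on $\mathcal X_{x^\star}$, so Step 3 never removes this set. Hence $\nu(\mathcal X)>0$ throughout, and Lemma 2 applies to $\mu$.

**The ellipsoid.** An affine function $a$ with standard deviation $\varsigma$ satisfies

$$\max_{\mathcal E}a=a(m)+\varsigma/4.\tag{11}$$

By Lemma 2(iv), every closed half-space that meets $\mathcal E$ has $\mu$-measure above $1/9$. Separation then shows that $\mathcal E$ lies in the interior of $\mathcal X$. By Lemma 2(i), its diameter is at most $1/(2\sqrt\beta)$. Theorem 1 therefore gives $H\le\rho_0$ on $\mathcal E$ throughout each epoch.

**The drift in one epoch.** Write $\lambda=\lambda_k$ and $h=\lambda\sqrt{\mathrm{Var}_\mu H}$. Since $\rho_0\ge1$, one round changes $h$ by at most $\lambda/\sqrt\beta\le1/200$. Hence $h\le1/100$ throughout the epoch. By (11), $\lambda H(m)\le\lambda\rho_0-h/4$. Lemma 2(iii) now gives

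$$\tfrac12\ln\mathbb E_\mu e^{2\lambda H}\le\lambda\rho_0-\frac h4+12h^2\le\frac1{3200}-\frac h8.\tag{12}$$

Suppose the epoch ends on round $t$, and let $K=\{g_t\le1/T\}$. By the Cauchy–Schwarz inequality, the change $\Delta$ in $\ln\nu(\mathcal X)$ in Step 3 satisfies

$$\Delta\le\frac1{3200}-\frac h8+\frac12\ln\mu(K).$$

If $g_t(x_t)\le1/T$, then $h\ge1/200$, and so $\Delta<0$.

Otherwise, call the round *violating* and put $v=g_t(x_t)-1/T\in(0,1]$. Let $a$ be an affine minorant of $g_t$ that is tight at $x_t$. Its gradient has norm at most one, and it is non-constant because $K\neq\emptyset$. By (11),

$$K\subseteq\{a\le a(x_t)-v\}\subseteq\{a\le a(m)+\varsigma/4-v\}.$$

Lemma 2 gives $-\ln\mu(K)\ge\max\{1/9,\ v\sqrt\beta-5/4\}\ge(1+v\sqrt\beta)/22$. Hence

$$\Delta\le-\frac{1+v\sqrt\beta}{50}.\tag{13}$$

In particular, $\nu(\mathcal X)\le1$ at all times.

**Bounding the Regret.** Let $U_k$ be the sum of the functions $r_s$ over the rounds of stage $k$ played so far. It differs from $U_k(x^\star)$ by at most one on $\mathcal X_{x^\star}$. By (3),

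$$\lambda_k\big(U_k(x^\star)-1\big)-\beta\le\ln\int_{\mathcal X_{x^\star}}e^{\lambda_kU_k}\,d\pi .$$

For a completed stage, the right side is at most $-2(\beta+1)$. For the current stage it is at most $1/3200$, by $\nu(\mathcal X)\le1$ and (12) applied to the unfinished epoch. Since $\lambda_k\le1/3200$, we obtain

$$U_k(x^\star)\le-\frac{\beta+1}{\lambda_k}\ \ \text{(completed stage)},\qquad U_k(x^\star)\le\frac{\beta+1}{\lambda_k}\ \ \text{(current stage)}.\tag{14}$$

If the current stage is $k$, summing over the stages gives

$$R_t(x^\star)\le\frac{\beta+1}{\lambda_0}\Big(2^k-\sum_{i<k}2^i\Big)=\frac{\beta+1}{\lambda_0}=O(\rho\sqrt\beta)=O(dL^{7/2}).$$

**Bounding the CCV.** Always $U_k(x^\star)\ge-T$. By (14), stage $k$ can be completed only if $2^k\le T$. So there are at most $L+2$ stages.

Every violating round ends an epoch. Within a stage, every completed epoch except possibly the last leaves $\ln\nu(\mathcal X)>-2(\beta+1)$. By (13), the quantities $1+v\sqrt\beta$ sum to at most $100(\beta+1)$ over the violating rounds of these epochs.

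A stage thus has at most $100(\beta+1)+1$ violating rounds, and their values $v$ sum to at most $100(\beta+1)/\sqrt\beta+1$. Summing over the stages gives $O(dL^2)$ violating rounds. Adding $1/T$ for each round gives $\mathrm{CCV}_T=O(\sqrt d\,L^{3/2})$. ∎

### A.4 Proof of Theorem 4

The constraints push the learner along one block of coordinates, which makes old replies costly to obtain again. In the other block, the adversary keeps introducing new gradients. The guard functions below play a role similar to the wall function of [22].

**Action space.** Let $n=\lfloor d/2\rfloor$. Let $\mathcal X$ consist of the pairs $x=(y,z)$ with $y$ and $z$ in the unit ball of $\mathbb R^n$. Let $N$ be the largest integer such that

$$N^2\le T,\qquad 256N\ln(6N^4)\le n .$$

Then $N=\Theta(\min\{\sqrt T,d/\log d\})$ and $3N\le n/2$. Put $\gamma=1/(8\sqrt N)$ and $\delta=1/(4N)$.

**Input.** The first $N^2$ rounds form $N$ phases of $N$ rounds each. Phase $k$ produces a unit vector $\omega_k$. Let $P_k$ be the orthogonal projection onto $\{\omega_1,\dots,\omega_{k-1}\}^\perp$. All replies are affine. Write $a_t$ for the $y$-gradient of $f_t$, and $A_k$ for the sum of the $a_t$ before phase $k$.

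At the start of phase $k$, choose a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$. Set

$$\zeta_k=\frac1{\sqrt N}\sum_{i\le k}e_i,\qquad \chi_k(z)=\langle\zeta_k,z\rangle-\frac k{2N}.$$

Add to $\mathcal F$ the *guards* $\gamma\langle v,y\rangle-\delta+\chi_k(z)$, for all $v$ with $P_kv=v$ and $\|v\|\le1$. Their maximum is $\gamma\|P_ky\|-\delta+\chi_k(z)$.

On round $t$ of phase $k$, after seeing $x_t$, choose a unit vector $\xi_t$ orthogonal to:

- the vectors $\omega_1,\dots,\omega_{k-1}$ and $A_k$;
- the earlier vectors $\xi_s$ of this phase;
- the vectors $y_s$ of this phase with $s\le t$.

Add the *probe* $\langle\xi_t,y\rangle+\chi_k(z)$ to $\mathcal F$. Reply with a member of the current family that is largest at $x_t$, and reveal the constraint

$$g_t(y,z)=\frac k{2N}-\chi_k(z).$$

At the end of the phase, set $\omega_k=N^{-1/2}\sum_{t\in\text{phase }k}\xi_t$. The vectors $\omega_k$ are orthonormal.

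**Choosing the vectors.** We claim that the adversary can ensure, for every phase $k$, every round $s$ before it and every round $t$ in it, that

$$\langle e_k,z_s\rangle\le\gamma,\qquad \langle\xi_t,y_s\rangle\le\gamma\|P_ky_s\|,\qquad \langle\omega_k,\xi_s\rangle\ge-\gamma.\tag{15}$$

Each $e_k$ or $\xi_t$ is chosen from a subspace $V$ of dimension at least $n-3N\ge n/2$. For $\xi_t$, this subspace lies in the range of $P_k$. A uniformly random unit vector $\xi\in V$ satisfies the standard bound $\mathbb Ee^{\langle\xi,v\rangle}\le e^{\|P_Vv\|^2/n}$, where $P_V$ projects onto $V$. Such a choice violates a given inequality of the first two kinds with probability at most $p=e^{-n\gamma^2/4}\le1/(6N^4)$.

We derandomize by conditional expectations. Attach a score to each of the at most $3N^4$ inequalities. For the first two kinds, the score is $p$ until $e_k$ or $\xi_t$ is chosen, and is the indicator of failure afterwards. For the third kind, once $i$ of the vectors $\xi_t$ of phase $k$ have been chosen, the score is

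$$\exp\Big(-\frac\tau{\sqrt N}\sum_{t\text{ chosen}}\langle\xi_t,\xi_s\rangle-\tau\gamma+\Big(1-\frac iN\Big)\frac{\tau^2}n\Big),\qquad \tau=\frac{n\gamma}2 .$$

It equals $p$ when $i=0$, and exceeds one when $i=N$ if the inequality fails.

Whatever the learner has played, a uniform choice of the next vector does not increase the total score in expectation. The adversary picks a vector that does not increase it. The total starts at no more than $1/2$, so no inequality fails. This proves (15).

**The replies are best responses.** Fix a round $s$ in phase $k$. A later probe of the same phase has value $\chi_k(z_s)$ at $x_s$. So does the probe of round $s$, which was already available.

Now take a function added in a phase $k'>k$. By (15), its $y$-part at $y_s$ is at most $\gamma\|P_{k'}y_s\|\le\gamma\|P_ky_s\|$. Also,

$$\chi_{k'}(z_s)-\chi_k(z_s)\le(k'-k)\Big(\frac1{8N}-\frac1{2N}\Big)\le-\delta .$$

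Its value at $x_s$ is therefore at most that of the best guard of phase $k$. Hence $f_s$ is a best response from the final family.

**Choosing a feasible $x^\star$.** Let $w=N^{-1/2}\sum_k\omega_k$ and $x^\star=(-w,\zeta_N)\in\mathcal X$. Since $\chi_k(\zeta_N)=k/(2N)$, every constraint vanishes at $x^\star$.

Consider a round $t$ in phase $k=k_t$. Write its reply as $f_t=\langle a_t,y\rangle-\delta_t+\chi_j(z)$, where $j=j_t\le k$ and $\delta_t\in\{0,\delta\}$. The current probe gives $f_t(x_t)\ge\chi_k(z_t)$, so

$$f_t(x_t)-f_t(x^\star)+g_t(x_t)\ge\frac{k-j}{2N}+\delta_t+\langle a_t,w\rangle.\tag{16}$$

We have $a_t\perp\omega_i$ for $i<j_t$. Moreover, $\sum_t\sum_{i>k_t}\langle a_t,\omega_i\rangle=\sum_i\langle A_i,\omega_i\rangle=0$. The right sides of (16) therefore sum to $\sum_tQ_t$, where

$$Q_t=\frac{k-j}{2N}+\delta_t+\frac1{\sqrt N}\sum_{i=j}^k\langle a_t,\omega_i\rangle .$$

If $f_t$ is a probe, then $\langle a_t,\omega_j\rangle=N^{-1/2}$, and (15) gives

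$$Q_t\ge\frac{k-j}{2N}+\frac1N-\frac{k-j}{8N}\ge\frac1N .$$

If $f_t$ is a guard, then $\|a_t\|\le\gamma$, and

$$Q_t\ge\frac{k-j}{2N}+\frac1{4N}-\frac{k-j+1}{8N}\ge\frac1{8N}.$$

The first $N^2$ rounds thus contribute at least $N/8$ to the sum of the CCV and the regret against $x^\star$.

On any remaining rounds, reply with a best response from the final family and reveal $g_t(x)=2\|x-x^\star\|$. The costs are $2$-Lipschitz, so each of these rounds contributes a non-negative amount. Hence $\mathrm{Regret}_T+\mathrm{CCV}_T\ge N/8$. ∎
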